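# The "True" Cost of Correlation Clustering with High Probability: The Optimal Factor Is 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon and Liberty proposed to judge a clustering algorithm against an unknown ground truth, dividing its error by the error of the pairwise similarity function it was given. Their main theorem bounds this ratio by 2 in expectation. Such a bound says little about a single run. It also cannot be amplified by keeping the best of many runs, because the error of a run cannot be observed. With high probability, the best factor available so far comes from approximating traditional Correlation Clustering and is about 7/3.

We show that the factor $2+\varepsilon$ can be guaranteed with probability $1-\delta$, for every input and every ground truth. For fixed $\varepsilon$, the running time is linear in the size of the similarity graph and polynomial in $1/\delta$. The constant is optimal: no algorithm, however slow, guarantees a factor below 2 with probability greater than $1/2$.

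The algorithm cuts the input in two at a scale where the ground truth has little at stake. Below that scale, random pivoting is concentrated. Above it, the traditional problem has an approximation scheme.

## 1 Introduction

In Correlation Clustering [1] we are told, for each pair of elements, whether the two appear to be similar. These opinions, denoted $h$, need not be transitive, and the traditional goal is a clustering that contradicts few of them. Ailon and Liberty [2] treat $h$ as an erroneous report on a true clustering $\tau$ and ask for an output $x$ close to $\tau$. With $f$ denoting Hamming distance on pairs, they prove that the pivoting algorithm QuickCluster of [3] satisfies
$$E[f(\tau,x)]\le 2f(\tau,h)\qquad\text{for every clustering }\tau .$$
This paper asks what can be promised about the one clustering that is actually returned.

**An Example.** Suppose $n$ records all describe the same entity, and $h$ errs on a single pair. With probability $2/n$, QuickCluster starts from an element of that pair and makes $n-1$ errors. Its factor at confidence $1-\delta$ is therefore of order $1/\delta$, no better than what Markov's inequality gives.

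**Connection to Traditional Optimization.** The cost $f(x,h)$ is observable, so an $\alpha$-approximation for it can be amplified by repetition with arbitrarily small loss. The triangle inequality then gives $f(\tau,x)\le(1+\alpha)f(\tau,h)$. The value of $\alpha$ has recently dropped to $1.485+\varepsilon$ [4], to $1.3865+\varepsilon$ [5], and to $4/3-10^{-63}$ [6]. The resulting factor of about $7/3$ is the best high probability guarantee we know of. This argument cannot approach 2, because $\alpha<24/23$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [4].

**Connection to Confidence Boosting.** When the loss is a hidden distance, one can run an algorithm many times and return an output that is close to most of the others (see [7]). The guarantee of this method multiplies the factor by a further constant.

Our main result is that the factor of Ailon and Liberty can be attained with high probability, up to an arbitrarily small $\varepsilon$, and that 2 is the right constant for such a guarantee. We strengthen the kind of guarantee and make no claim about the best factor in expectation.

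The idea is as follows. Let $z$ be a constant factor estimate of the traditional optimum. Where degrees are much smaller than $\sqrt z$, each step of QuickCluster affects a small share of the cost, and the total is concentrated. Where clusters have size comparable to $\sqrt z$ or larger, concentration fails. However, only a few such clusters can be far from cliques, so exhaustive sampling finds a nearly optimal solution there. The two methods give the same factor 2 for different reasons. It remains to separate the two regimes without knowing $\tau$.

Several ingredients are borrowed. The counting of bad triangles is from [2, 3]. Atoms, and the observation that elements of very different degrees are cheap to separate, come from the preclustering of Cohen-Addad, Lee, Li and Newman [8] and Cao et al. [4]. Exhaustive sampling and its hybrid analysis are due to Arora, Karger and Karpinski [9] and Goldreich, Goldwasser and Ron [10]. Giotis and Guruswami [11] applied them to a fixed number of clusters, and Fotakis, Lampis and Paschos [12] extended exhaustive sampling to sparser instances. Our number of clusters is unbounded, so we guess edges of the sample in place of labels. This is what keeps the running time polynomial in $1/\delta$.

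Section 2 states the results. Sections 3 and 4 treat the two regimes, and Section 5 combines them. Section 6 bounds the running time and Section 7 proves the lower bound. Section 8 covers fractional inputs and open problems.

## 2 Definitions and Statement of Results

Let $V$ be a set of $n$ elements. As in [2], the input is a function $h:\binom V2\to\{0,1\}$, where 0 means "similar". A clustering $\pi$ is encoded in the same way, and $f$ counts the pairs on which two such functions differ. Put $\mathrm{opt}=\min_\pi f(\pi,h)$.

The pairs with $h(u,v)=0$ are the *edges* of a graph $G$. It has $m$ edges and is given by adjacency lists. We write $N(v)$ for the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$ and $d(v)=|N(v)|$. The cluster of $v$ in $\pi$ is $\pi[v]$. The number of disagreements between $\pi$ and $h$ at $v$ is
$$e_\pi(v)=|N[v]\,\triangle\,\pi[v]|,\qquad\text{so that}\qquad \sum_v e_\pi(v)=2f(\pi,h).$$
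All constants in $O(\cdot)$ are absolute.

**Definition 2.1.** *A randomized algorithm is a $(C,\delta)$-approximation if, for every input $h$ and every clustering $\tau$, its output $x$ satisfies $\Pr[f(\tau,x)\le Cf(\tau,h)]\ge1-\delta$.*

As in [2], the ground truth is adversarial but does not depend on the coins of the algorithm. The first two theorems determine the best constant $C$.

**Theorem 2.1.** *For all $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$ there is a $(2+\varepsilon,\delta)$-approximation with running time $(n+m)(1/\delta)^{c(\varepsilon)}$, where $c(\varepsilon)=(2/\varepsilon)^{O(1/\varepsilon)}$.*

For fixed $\varepsilon$, any constant confidence thus takes linear time, and any inverse polynomial failure probability takes polynomial time.

**Theorem 2.2.** *For every odd $n\ge3$ there is an input on $n$ elements, with $\mathrm{opt}=(n-1)/2$, on which every algorithm has $\Pr[f(\tau,x)\ge2f(\tau,h)]\ge1/2$ for some $\tau$. Hence no $(C,\delta)$-approximation exists with $C<2$ and $\delta<1/2$.*

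Theorem 2.1 rests on one result for each regime.

**Theorem 2.3.** *Suppose all degrees of $G$ are at most $D$. Let $\tau$ be a clustering, $\eta\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output $x$ of QuickCluster satisfies*
$$f(\tau,x)\le(2+6\eta)f(\tau,h)+\frac{36D^2\ln(1/\delta)}{\eta}.$$

**Theorem 2.4.** *Suppose we are given a clustering $\sigma$ and numbers $z,\Delta>0$ and $\eta\in(0,1]$, such that $f(\sigma,h)\le z$ and at most $2z/\Delta$ elements lie in clusters of $\sigma$ of size at most $\Delta$. In time $(n+m)\exp\big(O(1+z/(\eta^4\Delta^2))\big)$ we can compute a clustering $x$ that satisfies $f(x,h)\le\mathrm{opt}+\eta z$ with probability at least $1/2$.*

## 3 QuickCluster on Small Degrees: A Tail Bound

We prove Theorem 2.3. In each round, QuickCluster picks a uniformly random center $w$ from the set $W$ of unclustered elements and outputs the cluster $N[w]\cap W$. We may assume $D\ge1$, since otherwise $x=h$.

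A triple is *bad* if it spans exactly two edges. A pair $\{u,v\}\subseteq W$ is decided against $h$ in the current round exactly when $\{u,v,w\}$ is a bad triple. Let $a_t$ be the number of pairs decided against $h$ in round $t$, and let $b_t$ be the number of these on which $\tau$ also differs from $h$. Both are zero after termination. Each counted pair consists of two neighbors of $w$ or is an edge at a neighbor of $w$. Therefore $0\le b_t\le a_t\le 2D^2$.

Let $E_t$ denote expectation conditioned on the earlier rounds. If $W$ contains $T$ bad triples, then $E_t[a_t]=3T/|W|$. Since $\tau$ is transitive, it differs from $h$ somewhere in each bad triple, so $E_t[b_t]\ge T/|W|$. The variable $Y_t=(1-\eta)a_t-3b_t$ thus satisfies
$$E_t[Y_t]\le-\eta E_t[a_t],\qquad |Y_t|\le3a_t,\qquad Y_t^2\le18D^2a_t .$$
Take $\lambda=\eta/(18D^2)$. Then $|\lambda Y_t|\le1$, and the inequality $e^y\le1+y+y^2$ for $|y|\le 1$ gives
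$$E_t[e^{\lambda Y_t}]\le1-\lambda\eta E_t[a_t]+18\lambda^2D^2E_t[a_t]=1 .$$
Hence $E[\exp(\lambda\sum_tY_t)]\le1$. By Markov's inequality, with probability at least $1-\delta$ we have $\sum_tY_t\le R$, where $R=\ln(1/\delta)/\lambda$.

Put $a=\sum_ta_t$ and $b=\sum_tb_t$, and note that $b\le f(\tau,h)$. On the event above,
$$a\le\frac{3b+R}{1-\eta}\le(3+6\eta)b+2R .$$
The clusterings $x$ and $\tau$ differ on a pair exactly when just one of them differs from $h$ there. So
$$f(\tau,x)=f(\tau,h)+a-2b\le(2+6\eta)f(\tau,h)+2R .$$
This proves Theorem 2.3.

## 4 Large Clusters: An Approximation Scheme

We prove Theorem 2.4, leaving the running time to Section 6. Fix a clustering $\pi$ with $f(\pi,h)=\mathrm{opt}\le z$.

Call a set *stable* if, whenever it is split in two, at least half of the pairs across the split are edges. Every cluster of $\pi$ is stable, since otherwise splitting it would lower the cost. This familiar property also underlies the localization step of [5].

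### 4.1 Atoms

We use the marking rule of [4], with $\beta=1/100$. Mark $v$ if $e_\sigma(v)>\beta|\sigma[v]|$. If a cluster $K$ of $\sigma$ has $|K|>\Delta$ and at most $\beta|K|$ marked elements, then its unmarked elements form an *atom*. Elements outside the atoms are *loose*, and $U$ denotes the set of them. A *link* is a pair $(v,A)$ in which $v$ is loose, $A$ is an atom, and $v$ has at least $|A|/3$ neighbors in $A$.

**Lemma 4.1.** *There are $O(z/\Delta)$ loose elements, $O(z)$ edges with a loose endpoint, and $O(z/\Delta)$ links.*

*Proof.* Let $K$ be a cluster of $\sigma$ with $|K|>\Delta$ and $\mu$ marked elements. Then $|U\cap K|\le\mu/\beta$ and $\mu\beta|K|\le\sum_{v\in K}e_\sigma(v)$. Summing over these clusters,
$$\sum_{|K|>\Delta}|U\cap K|\,|K|\le2z/\beta^2 .$$
The other clusters hold at most $2z/\Delta$ elements, which gives the first claim. They also contain at most $2z$ pairs, and at most $z$ edges run between clusters of $\sigma$. This gives the second claim. Each link accounts for more than $\Delta/4$ edges with a loose endpoint, and different links account for different edges. This gives the third. □

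The next lemma is a version of the atom lemma of [4]. We prove the form we need.

**Lemma 4.2.** *Every atom $A$ lies inside one cluster $C$ of $\pi$. This cluster contains no other atom, and $(v,A)$ is a link for every $v\in C\setminus A$.*

*Proof.* Let $A$ come from a cluster of $\sigma$ of size $k$, so $|A|\ge0.99k$. Each $u\in A$ has at most $\beta k$ non-neighbors among the other elements of $A$, and $|N[u]\triangle A|\le2\beta k$.

Suppose no cluster of $\pi$ holds more than two thirds of $A$. Then $\pi$ cuts at least $|A|(|A|/3-\beta k)/2\ge0.16k|A|$ edges inside $A$. Making $A$ a cluster of its own affects only pairs that meet $A$, and leaves at most $2\beta k|A|$ disagreements among them. This contradicts optimality. So some cluster $C$ has $|C\cap A|>2|A|/3$.

Each element of $C\cap A$ has at most $2\beta k$ neighbors outside $A$. Stability of $C$ therefore gives
$$|C\setminus A|\le4\beta k<|A|/20 .$$
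An element of $A\setminus C$ would have more than $2|A|/3-\beta k$ disagreements. After moving it to $C$ it would have at most $|A|/3+6\beta k$, which is fewer. Hence $A\subseteq C$.

The atom $A$ is a strict majority of $C$, and the same would hold for any other atom in $C$, so there is no other. By stability, each $v\in C\setminus A$ has at least $|A|/2$ neighbors in $C$. Fewer than $|A|/20$ of them lie outside $A$. □

### 4.2 Guessing Edges and Placing Elements

Let $p=\min\{1,c_0/(\eta^2\Delta)\}$, where $c_0\ge1$ is a large absolute constant. Form $S\subseteq U$ by taking each loose element independently with probability $p$. Let $\Gamma$ be the graph whose nodes are the elements of $S$ and the atoms. Its edges are the edges of $G$ inside $S$ and the links $(v,A)$ with $v\in S$. By Lemma 4.1,
$$E\big[|S|+|E(\Gamma)|\big]=O(pz/\Delta+p^2z)=O\big(z/(\eta^4\Delta^2)\big).\tag{1}$$
If $|S|+|E(\Gamma)|$ exceeds four times this bound, the algorithm gives up and returns $\sigma$. That happens with probability at most $1/4$.

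A *guess* is a subgraph of $\Gamma$ that contains all the atoms and has at most one atom in each component. For each guess we build a clustering as follows.

Open one *bin* for each component. Bin $j$ initially holds the elements of the atom in its component, if there is one. The sampled elements of the component form its set of *proxies* $P_j$. Proxies are used for estimation only and are not yet placed. Open $|U|$ spare bins as well, empty and without proxies.

For $v\notin X$ let
$$g(v,X)=2|N(v)\cap X|-|X| .$$
This is the cost saved by putting $v$ in a cluster $X$ instead of leaving it alone. List $U$ in a fixed order $v_1,v_2,\dots$, and let $U_t=\{v_s:s>t\}$. At step $t$, with $B_j$ denoting the current content of bin $j$, put $v_t$ in a bin that maximizes
$$g(v_t,B_j)+\frac1p\,g(v_t,P_j\cap U_t).\tag{2}$$
At the end the nonempty bins form a clustering. The algorithm returns the one of least cost $f(\cdot,h)$ over all guesses.

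### 4.3 The Cost of the Correct Guess

Call a cluster $C$ of $\pi$ *recovered* if it contains an atom, or if $G[C\cap S]$ is nonempty and connected. The following lemma is proved in the appendix.

**Lemma 4.3.** *There is an absolute constant $\kappa$ such that each cluster $C$ of $\pi$ fails to be recovered with probability at most $\kappa/(p|C|)$.*

The *correct guess* keeps the sampled elements of the recovered clusters, together with all edges of $\Gamma$ inside these clusters. By Lemma 4.2, its components correspond one to one to the recovered clusters. For the analysis, assign the other clusters of $\pi$ to distinct spare bins. Let $C_j$ be the set of loose elements in the cluster that corresponds to bin $j$, or the empty set if there is none. Then $P_j=C_j\cap S$ for recovered clusters, and $P_j=\emptyset$ otherwise.

Let $x$ be the clustering built from the correct guess, and let $\Lambda=f(x,h)-\mathrm{opt}\ge0$. We define both whether or not the algorithm gives up.

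**Lemma 4.4.** *If $c_0$ is large enough, then $E[\Lambda]\le\eta z/4$.*

*Proof.* For $X\subseteq C_j$ put $\mathrm{err}(X)=\big|\,|X\cap P_j|/p-|X|\,\big|$, and define
$$\alpha_t=\max_j\mathrm{err}(N(v_t)\cap C_j\cap U_t),\qquad M_j=\max_t\mathrm{err}(C_j\cap U_t),\qquad M^2=\sum_jM_j^2 .$$

Let $\pi_t$ place $v_1,\dots,v_t$ as the algorithm does and all other elements as $\pi$ does. This sequence leads from $\pi$ to $x$. At step $t$, the true saving from putting $v_t$ in bin $j$ is $g(v_t,B_j)+g(v_t,C_j\cap U_t)$. It differs from (2) by at most $2\alpha_t+M_j$. If $v_t\in C_i$ and the algorithm chooses bin $j$, it follows that
$$f(\pi_t,h)-f(\pi_{t-1},h)\le4\alpha_t+M_i+M_j .$$
Let $y_j$ be the final number of loose elements in bin $j$. Summing over $t$,
$$\Lambda\le4\sum_t\alpha_t+\sum_j(|C_j|+y_j)M_j.\tag{3}$$

If $p=1$, then every cluster is recovered, because stable sets are connected. All errors vanish and $\Lambda=0$. Assume therefore that $p<1$. Then $\Delta>1$, and Lemma 4.1 gives
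$$|U|=O(z),\qquad |U|/p=O(\eta^2z/c_0).\tag{4}$$
Here and in the rest of this proof the implicit constants do not depend on $c_0$.

Two loose elements in a common cluster form either an edge or a disagreement with $h$. By Lemma 4.1 and (4), this gives $\sum_j|C_j|^2=O(z)$ and $\sum_jy_j^2\le O(z)+2\Lambda$. By Cauchy–Schwarz, the last sum in (3) is at most
$$O(\sqrt z)M+\sqrt{2\Lambda}\,M\le O(\sqrt z)M+\Lambda/2+M^2 .$$
Therefore
$$\Lambda\le8\sum_t\alpha_t+O(\sqrt z)M+2M^2.\tag{5}$$

It remains to bound the estimation errors. Fix a cluster $C$ of $\pi$ and a set $X\subseteq C\cap U$. If $C$ is recovered, then $\mathrm{err}(X)$ is the deviation of $|X\cap S|/p$ from its mean. Otherwise it equals $|X|$. By Lemma 4.3,
$$E[\mathrm{err}(X)^2]\le\frac{|X|}p+|X|^2\frac{\kappa}{p|C|}\le\frac{(1+\kappa)|X|}{p}.$$
Bounding the maximum of the squares by their sum gives $E[\alpha_t^2]\le(1+\kappa)d(v_t)/p$. Since $\sum_td(v_t)=O(z)$, Cauchy–Schwarz yields
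$$E\Big[\sum_t\alpha_t\Big]=O\big(\sqrt{z|U|/p}\big).$$

As $t$ decreases, the quantities $|C\cap U_t\cap S|/p-|C\cap U_t|$ are partial sums of independent centered variables. By Doob's $L^2$ inequality, the expectation of their largest square is at most $4|C\cap U|/p$. Adding the unrecovered case as before and summing over $C$ gives $E[M^2]\le(4+\kappa)|U|/p$.

Substituting these bounds in (5) and using (4), we obtain $E[\Lambda]=O(\eta z/\sqrt{c_0})$. □

By Markov's inequality, $\Lambda>\eta z$ has probability at most $1/4$. So with probability at least $1/2$ the algorithm does not give up and returns a clustering of cost at most $\mathrm{opt}+\eta z$. This is the guarantee of Theorem 2.4.

## 5 Cutting Between the Scales

We now prove the guarantee of Theorem 2.1. Put $\eta=\varepsilon/300$, $\ell=\ln(3/\delta)$ and $r=\lceil1/\eta\rceil$.

### 5.1 The Algorithm

1. Run QuickCluster $\lceil\log_2(3/\delta)\rceil$ times. Let $\sigma$ be the output closest to $h$, and let $z=f(\sigma,h)$. If $z=0$, return $\sigma$.
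2. Let $D=\eta\sqrt{z/\ell}$. The *band* of a number $\Delta$ is the set $\{v:\eta\Delta<d(v)\le\Delta/\eta\}$. Among the values $\Delta=D\eta^{2i-1}$, $i=1,\dots,r$, choose one whose band has the least total $\sum_v e_\sigma(v)$.
3. Let $H=\{v:|\sigma[v]|>\Delta\text{ or }d(v)>\Delta/\eta\}$ and $L=V\setminus H$.
4. On the input restricted to $H$, run the algorithm of Theorem 2.4 $\lceil\log_2(3/\delta)\rceil$ times, with the restriction of $\sigma$ and the parameters $z,\Delta,\eta$. Keep the output closest to $h$.
5. On the input restricted to $L$, run QuickCluster once.
6. Return the clusters from steps 4 and 5.

If $z=0$, the output equals $h$ and there is nothing to prove. Assume $z>0$. The $r$ bands are disjoint, so the usual shifting argument shows that the chosen one satisfies
$$\sum_{v\in\text{band}}e_\sigma(v)\le2\eta z.\tag{6}$$

### 5.2 The Cost of the Cut

For any clustering $\pi$, call $v$

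- *cramped* in $\pi$ if $d(v)>\Delta/\eta$ and $|\pi[v]|\le\Delta$;
- *stranded* in $\pi$ if $d(v)\le\eta\Delta$ and $|\pi[v]|>\Delta$.

Say that $\pi$ *pays for* every edge at a stranded element, and for every edge that joins a cramped element to its own cluster.

**Lemma 5.1.** *A clustering $\pi$ pays for at most $4\eta f(\pi,h)$ edges.*

*Proof.* A cramped element $v$ has fewer than $\eta d(v)$ neighbors in its cluster. Hence $e_\pi(v)\ge d(v)/2$, and those neighbors number at most $2\eta e_\pi(v)$.

If $v$ is stranded and has an edge, then $\eta\Delta\ge1$. Thus
$$e_\pi(v)\ge|\pi[v]|-1-d(v)>\Delta-2\eta\Delta\ge\Delta/2,$$
and so $d(v)\le2\eta e_\pi(v)$. Summing over $v$ proves the lemma. □

The next lemma holds for all ground truths at once, although the cut is computed from $h$ and $\sigma$ alone.

**Lemma 5.2.** *For every clustering $\tau$, at most $6\eta z+4\eta f(\tau,h)$ edges between $H$ and $L$ lie inside clusters of $\tau$.*

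*Proof.* Let $\{u,v\}$ be such an edge, with $u\in H$ and $v\in L$, and suppose that neither $\sigma$ nor $\tau$ pays for it. By Lemma 5.1 and (6), it suffices to show that $\sigma$ cuts this edge and that one of its endpoints is in the band.

We have $|\sigma[v]|\le\Delta$. If $u\in\sigma[v]$, then $u$ belongs to $H$ because of its degree, so it is cramped in $\sigma$ and $\sigma$ pays. Hence $\sigma$ cuts the edge.

If $d(u)\le\eta\Delta$, then $u$ belongs to $H$ because of its cluster, so it is stranded in $\sigma$ and again $\sigma$ pays. Hence $d(u)>\eta\Delta$. Also $d(v)\le\Delta/\eta$, since $v\in L$.

If neither endpoint is in the band, it follows that $d(u)>\Delta/\eta$ and $d(v)\le\eta\Delta$. Consider their common cluster in $\tau$. If its size is at most $\Delta$, then $u$ is cramped in $\tau$. Otherwise $v$ is stranded in $\tau$. In both cases $\tau$ pays, a contradiction. □

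### 5.3 Adding Up the Three Parts

Fix $\tau$. Write $f=f_H+f_L+f_\times$ for the contributions of the pairs inside $H$, inside $L$, and across. We consider three events, each of which fails with probability at most $\delta/3$.

First, QuickCluster has $E[f(x,h)]\le3\,\mathrm{opt}$ [3]. By Markov's inequality and the repetition in step 1, except with probability $\delta/3$,
$$z\le6\,\mathrm{opt}\le6f(\tau,h).$$
Condition on the outcome of step 1, which determines $H$ and $L$.

Second, we check the hypothesis of Theorem 2.4 on $H$. The restriction of $\sigma$ has cost at most $z$. Its clusters of size greater than $\Delta$ are kept whole. Every other element of $H$ is cramped in $\sigma$ and so has $e_\sigma(v)\ge d(v)/2>\Delta$. There are at most $2z/\Delta$ such elements, as required. Except with probability $\delta/3$, step 4 therefore gives $f_H(x,h)\le f_H(\tau,h)+\eta z$. By the triangle inequality,
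$$f_H(\tau,x)\le2f_H(\tau,h)+\eta z .$$

Third, all degrees in $L$ are at most $\Delta/\eta\le D$, and $D^2\ell/\eta=\eta z$. By Theorem 2.3, except with probability $\delta/3$,
$$f_L(\tau,x)\le(2+6\eta)f_L(\tau,h)+36\eta z .$$

Finally, $x$ errs on a crossing pair exactly when $\tau$ joins it. If that pair is not an edge, then $h$ errs on it too. Lemma 5.2 counts the rest, so
$$f_\times(\tau,x)\le f_\times(\tau,h)+6\eta z+4\eta f(\tau,h).$$

Adding these bounds, with probability at least $1-\delta$,
$$f(\tau,x)\le(2+10\eta)f(\tau,h)+43\eta z\le(2+268\eta)f(\tau,h)\le(2+\varepsilon)f(\tau,h).$$

## 6 Running Time

We charge unit cost for arithmetic operations and random choices. One run of QuickCluster takes $O(n+m)$ time. The same bound covers computing all the values $e_\pi(v)$ of a clustering, as well as the atoms, the links and the graph $\Gamma$.

**The approximation scheme.** There are at most $2^{|S|+|E(\Gamma)|}$ subgraphs to examine. For each guess we maintain the counters $|B_j|$ and $|P_j\cap U_t|$. A scan of the adjacency list of $v_t$ then evaluates (2) for every bin that has a neighbor of $v_t$ in $B_j$ or in $P_j\cap U_t$. All other bins score at most 0, and an unused spare bin, which scores 0, is always available. So a guess takes $O(n+m)$ time. Together with (1), this completes the proof of Theorem 2.4.

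**The full algorithm.** Step 2 ensures $\Delta\ge D\eta^{2r-1}=\eta^{2r}\sqrt{z/\ell}$, and therefore
$$\frac{z}{\eta^4\Delta^2}\le\ell\,\eta^{-4r-4}.$$
Step 4 dominates the running time, which is $(n+m)\exp\big(O(\ell\,\eta^{-4r-4})\big)$. Since $\ell=O(\log(1/\delta))$, this completes the proof of Theorem 2.1.

**Remark.** The hypothesis of Theorem 2.4 on small clusters holds automatically if all degrees are at least $2\Delta$. Taking $\sigma$ and $z$ from step 1, we see that traditional Correlation Clustering has a randomized polynomial time approximation scheme on inputs of minimum degree $\Omega(\sqrt{\mathrm{opt}/\log n})$.

## 7 The Factor 2 Is Necessary

We prove Theorem 2.2. Let $k=n-1$, which is even. Let $G$ consist of a clique $K$ on $k$ elements and one more element $v$, adjacent to exactly half of $K$. For $k=2$ this is the instance used in [2] against deterministic algorithms.

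Let $\tau_1$ be the single cluster $V$, and let $\tau_2$ have the clusters $K$ and $\{v\}$. Both are at distance $k/2$ from $h$. Any other clustering splits $K$ and costs at least $k-1$, so $\mathrm{opt}=k/2$. There are two possibilities for the output $x$.

1. If $x=\tau_1$, then $f(\tau_2,x)=k=2f(\tau_2,h)$.
2. If $x\ne\tau_1$, then $x$ separates at least $n-1$ pairs, so $f(\tau_1,x)\ge k=2f(\tau_1,h)$.

One of the two has probability at least $1/2$, which proves the theorem.

## 8 Discussion

### 8.1 Fractional Inputs

A classifier may report values $h(u,v)\in[0,1]$. The loss of [2] is then $f(\tau,h)=\sum_{u<v}|\tau(u,v)-h(u,v)|$.

**Corollary 8.1.** *Theorem 2.1 holds for $[0,1]$-valued inputs, with $n+m$ replaced by $n^{O(1)}$.*

*Proof.* Let $k=\lceil3\varepsilon^{-2}\ln(2/\delta)\rceil$, and let $\bar h$ round each value of $h$ to a nearest integer. Every clustering $\pi$ satisfies $f(\pi,\bar h)\le2f(\pi,h)$ and
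$$f(\pi,h)=f(\bar h,h)+\sum_{\pi(u,v)\ne\bar h(u,v)}|1-2h(u,v)|.\tag{7}$$
Apply the standard search tree for cluster editing (see [13]) to $\bar h$. While there is a bad triple, branch on which of its pairs not yet flipped to flip, up to depth $2k$. This takes time $3^{2k}n^{O(1)}$.

If $\mathrm{opt}\le k$, some branch flips only pairs on which an optimal clustering differs from $\bar h$, and it ends in a clustering. By (7) that clustering is optimal. So if the cheapest clustering found costs at most $k$, we return it. It is optimal, and has factor at most 2 by the triangle inequality.

Otherwise $f(\tau,h)>k$. Draw a $\{0,1\}$-valued $h'$ with independent entries and mean $h$. Then $f(\tau,h')$ is a sum of independent indicators with mean $f(\tau,h)$. By the Chernoff bound, it exceeds $(1+\varepsilon)f(\tau,h)$ with probability at most $e^{-\varepsilon^2k/3}\le\delta/2$. Applying Theorem 2.1 to $h'$ with failure probability $\delta/2$ gives the factor $(2+\varepsilon)(1+\varepsilon)\le2+4\varepsilon$. Rescale $\varepsilon$. □

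### 8.2 Further Remarks

- For fixed $q\ge1$ and $\varepsilon$, taking $\delta=(\varepsilon/n^2)^q$ gives $E[f(\tau,x)^q]^{1/q}\le(2+2\varepsilon)f(\tau,h)$ for binary inputs, in polynomial time. Indeed $f(\tau,x)\le n^2$ always, and $x=\tau$ when $f(\tau,h)=0$. For QuickCluster, the example in the introduction makes this ratio unbounded for every $q>1$.
- By a union bound, one output serves any polynomial number of candidate ground truths fixed in advance. We do not know whether the factor $2+\varepsilon$ can be achieved in polynomial time for all ground truths simultaneously, as a deterministic algorithm would require.
- The exponent $c(\varepsilon)$ is exponential in $1/\varepsilon$ because of the search for a cheap band. We leave open whether it can be made polynomial, and whether $\varepsilon$ can be removed altogether.

## References

[1] N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning* 56:89–113, 2004.

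[2] N. Ailon and E. Liberty. Correlation clustering revisited: The "true" cost of error minimization problems. ICALP 2009.

[3] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM* 55(5), 2008.

[4] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman and L. Vogl. Understanding the cluster LP for correlation clustering. STOC 2024; arXiv:2404.17509.

[5] D. García-Soriano and A. Schohn. Approximate dual separation for the cluster LP: A 1.387-approximation for correlation clustering. arXiv:2607.27829.

[6] S. Azizeddin and E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.

[7] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* 17, 2016.

[8] V. Cohen-Addad, E. Lee, S. Li and A. Newman. Handling correlated rounding error via preclustering: A 1.73-approximation for correlation clustering. FOCS 2023.

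[9] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58(1), 1999.

[10] O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM* 45(4), 1998.

[11] I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. SODA 2006.

[12] D. Fotakis, M. Lampis and V. Th. Paschos. Sub-exponential approximation schemes for CSPs: From dense to almost sparse. arXiv:1507.04391.

[13] J. Gramm, J. Guo, F. Hüffner and R. Niedermeier. Graph-modeled data clustering: Exact algorithms for clique generation. *Theory of Computing Systems* 38(4), 2005.

## A Samples of Stable Sets Are Connected

*Proof of Lemma 4.3.* A cluster with an atom is always recovered. By Lemma 4.2, any other cluster $C$ consists of loose elements, so each of its elements is sampled independently with probability $p$. Put $c=|C|$ and $q=pc$.

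Fix distinct $a,b\in C$ and condition on $a,b\in S$. The elements of $C$ are still sampled independently, each with probability at least $p$. Let $X=N[a]\cap C$ and $Y=N[b]\cap C$. By stability, both sets have more than $c/2$ elements. We distinguish two cases.

1. $|X\cap Y|\ge c/8$. Except with probability $e^{-q/8}$, some element of $X\cap Y$ is sampled, and then $a$ and $b$ are connected in $G[C\cap S]$.

2. $|X\cap Y|<c/8$. Then $|Y\setminus X|>3c/8$, and $Z=C\setminus(X\cup Y)$ has fewer than $c/8$ elements. Apply stability to the split $(X,C\setminus X)$. The number of edges between $X$ and $Y\setminus X$ is at least
$$\tfrac12|X|\big(|Y\setminus X|+|Z|\big)-|X||Z|\ge|X|c/8 .$$
So at least $|X|/16\ge c/32$ elements of $X$ have at least $c/16$ neighbors in $Y\setminus X$. Expose the sample on $X$ first. Except with probability $e^{-q/32}$, it contains such an element $u$. Except with a further probability $e^{-q/16}$, some neighbor $w\in Y\setminus X$ of $u$ is sampled. Since $u\in N[a]$ and $w\in N[b]$, the elements $a$ and $b$ are then connected.

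In both cases $a$ and $b$ are disconnected with conditional probability at most $2e^{-q/32}$. The sample $C\cap S$ is empty with probability at most $e^{-q}$. By a union bound, $C$ fails to be recovered with probability at most
$$e^{-q}+\binom c2p^2\cdot2e^{-q/32}\le e^{-q}+q^2e^{-q/32}\le\frac\kappa q,$$
where $\kappa=\sup_{q>0}\big(qe^{-q}+q^3e^{-q/32}\big)$ is finite. □
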